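# How Local Can Variance Minimization Be? A Sharp Segment-Length Threshold for Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance minimization TD learning (VMTD) subtracts the long-run mean of the TD error, and so ignores the level of the rewards. This paper asks whether the mean can instead be taken locally, within a segment of $n$ consecutive transitions. For on-policy, realizable linear prediction, the answer is decided by the minimum eigenvalue $\lambda$ of the symmetrized and whitened VMTD key matrix. From $T$ independent centered segments, the minimax mean squared error has order $1/T$ if $n\lambda>1+\gamma$ and order $T^{-1/3}$ if $n\lambda=1+\gamma$. It does not tend to zero if $n\lambda<1+\gamma$. We also determine the crossover between these regimes. The lower bounds hold for every estimator, and the upper bounds are attained by VMTD with an explicit forward-looking baseline and a regularizing term.

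## 1 Introduction

A greedy policy is unchanged when a constant is added to the value function. Several temporal-difference (TD) methods therefore subtract a baseline and learn values only up to a constant. Chen et al. (2024) derive such a method, VMTD, from the Variance of Bellman Error (VBE). They analyze it on independent transitions and compare algorithms by the minimum eigenvalues of their key matrices.

Existing guarantees take the baseline from outside the current stretch of experience. Relative Q-learning (Devraj and Meyn 2020), reward centering (Naik et al. 2024) and Bellman error centering (Chen et al. 2025) carry it through the whole run. Sakha, Kamalapurkar, and Meyn (2026) and Tian et al. (2026) track the stationary mean of the features. Kobeissi and Berthier (2026) center one transition against an independent one, which requires two trajectories under Markov sampling. Shortening the memory has a cost: in general, a constant fast step size biases the slow iterate (Kwon et al. 2024).

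Local centering has a longer history in panel econometrics. Subtracting the mean of a short series biases dynamic regressions (Nickell 1981). The standard remedy pairs earlier variables with contrasts of later residuals (Anderson and Hsiao 1981; Arellano and Bover 1995), and we borrow this idea. Such instruments can be weak (Blundell and Bond 1998), and nonlinear moment conditions can add information (Ahn and Schmidt 1995). The failure of one estimator therefore does not show that a segment is too short.

Local centering is attractive because it removes any reward offset shared by a segment, even one that depends on the segment's contents. How long must a segment be for the value function to survive it?

**This paper makes three contributions.** (1) We construct a forward baseline whose key matrix is positive definite whenever $n\lambda>1+\gamma$. (2) We prove that no estimator can beat this threshold. In particular, a segment length works for every $\lambda$ exactly when $n\ge(1+\gamma)/(1-\gamma)$. (3) We find the minimax error uniformly across the threshold, including the critical rate $T^{-1/3}$. To our knowledge, neither literature contains the threshold or these rates.

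## 2 Background

### 2.1 Markov Reward Process and Key Matrix

A fixed policy in a finite MDP induces a Markov chain $(S_t)$, assumed irreducible and aperiodic. Given $S_t$, the pair $(r_{t+1},S_{t+1})$ is drawn from a fixed law with finite support. Expectations refer to the stationary process. The discount factor is $\gamma\in(0,1)$ and the value function is $V^\pi$.

Write $\phi_t=\phi(S_t)\in\mathbb R^m$ for the features, normalized so that $\mathrm{Cov}(\phi_0)=\mathbf I$. The TD error is
$$\delta_t(\theta)=r_{t+1}+\gamma\theta^\top\phi_{t+1}-\theta^\top\phi_t,$$
and $\mathrm{VBE}(\theta)=\mathrm{Var}(\mathbb E[\delta_0(\theta)\mid S_0])$.

A problem is *realizable* if $V^\pi=\theta^{*\top}\phi+\text{constant}$, or equivalently $\mathrm{VBE}(\theta^*)=0$. In that case, for a constant $\omega^*$,
$$\delta_t(\theta^*)=\omega^*+\xi_t,\qquad \mathbb E[\xi_t\mid S_0,\dots,S_t]=0.\tag{1}$$
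Moreover, $\|\theta-\theta^*\|^2$ equals the variance of the value error $\theta^\top\phi-V^\pi$.

VMTD moves $\theta$ along $(\delta_t-\omega_t)\phi_t$, where $\omega_t$ tracks $\mathbb E[\delta]$. Its key matrix and minimum eigenvalue are
$$\mathbf A=\mathrm{Cov}(\phi_0,\phi_0-\gamma\phi_1),\qquad \lambda(\mathbf A)=\lambda_{\min}\big(\tfrac12(\mathbf A+\mathbf A^\top)\big).$$

For $e\in\mathbb R^m$ we use the notation
$$v_k=e^\top(\phi_k-\mathbb E\phi_0),\quad x_k=v_k-\gamma v_{k+1},\quad c_k=\mathbb E[v_0v_k],\quad a_k=\mathbb E[v_0x_k]=c_k-\gamma c_{k+1}.$$
Then $c_0=\|e\|^2$ and
$$e^\top\mathbf Ae=a_0=(1-\gamma)c_0+\gamma(c_0-c_1).\tag{2}$$
Irreducibility gives $c_1<c_0$ for $e\neq0$, so $\lambda(\mathbf A)>1-\gamma$. Stationarity gives
$$\mathbb E x_0^2=2a_0-(1-\gamma^2)c_0,\qquad \mathbb E[x_0x_k]=a_k-\gamma a_{k-1}\quad(k\ge1).\tag{3}$$

### 2.2 Global and Local Centering

Fix $n\ge2$. A *centered segment* is
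$$(\phi_0,\dots,\phi_n;\ r_1-\bar r,\dots,r_n-\bar r),\qquad \bar r=\frac1n\sum_{k=1}^n r_k .$$
Knowing it is the same as knowing the features and all differences $\delta_j(\theta)-\delta_k(\theta)$ within the segment. As in the notion of learnability of Sutton and Barto (2018, Section 11.6), states are seen only through their features.

Let $\mathcal M_\lambda$ be the class of realizable problems with $|r|\le1$, $\|\phi\|\le B$ and $\lambda(\mathbf A)\ge\lambda$. Define
$$R_T(n,\lambda)=\inf_{\hat\theta}\ \sup_{\mathcal M_\lambda}\ \mathbb E\|\hat\theta-\theta^*\|^2,$$
where $\hat\theta$ is any estimator based on $T$ independent stationary centered segments.

In this class $\|\theta^*\|\le1/\lambda$. Indeed, (1) gives $\mathbf A\theta^*=\mathrm{Cov}(\phi_0,r_1)$, so $\lambda\|\theta^*\|^2\le\mathrm{Cov}(\theta^{*\top}\phi_0,r_1)\le\|\theta^*\|$. The same equation shows that, with uncentered rewards, the law of a single transition determines $\theta^*$.

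The obvious local baselines already fail on the on-policy 2-state chain of Chen et al. (2024), whose successive states are independent. Take a scalar feature and $r_{t+1}=\phi_t$, so that $\theta^*=1$. With the previous TD error as the baseline, the mean update is proportional to $1-\theta-\gamma\theta$ and vanishes at $1/(1+\gamma)$. With the segment mean as the baseline, the update summed over the segment has mean proportional to $1-\theta-\gamma\theta/n$, which vanishes at $n/(n+\gamma)$. In both cases the baseline contains past noise that is correlated with the current feature.

## 3 Locally Centered Algorithms

### 3.1 Forward Variance Minimization TD Learning: FVMTD

A baseline built from later TD errors avoids this bias, but it may be unstable. For example, the update $(\delta_0-\delta_1)\phi_0$ has scalar key matrix $a_0-a_1$. If $c_k=\cos ku$, this equals $(1-\cos u)(1-\gamma-2\gamma\cos u)$, which is negative for $\gamma>1/3$ and small $u\ne0$.

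We choose the weights as follows. Put
$$p_1=1+\gamma,\qquad p_2=n(1-\gamma),$$
take a parameter $p\ge\max(p_1,p_2)$, and let $D=2p-p_1-p_2\ge0$. For $0\le k<n$, define
$$\kappa_k=(1-\gamma)(n-1-2k)-D+nD\,\mathbf 1_{\{k=0\}}.\tag{4}$$
These numbers sum to zero, and $\kappa_0=(n-1)(1-\gamma+D)>0$. Hence the weights $w_k=-\kappa_k/\kappa_0$, $1\le k<n$, sum to one. They are affine in $k$ and may be negative.

FVMTD is the update
$$\omega_t=\sum_{k=1}^{n-1}w_k\,\delta_{t+k}(\theta_t),\qquad \theta_{t+1}\leftarrow\theta_t+\alpha_t\big(\delta_t(\theta_t)-\omega_t\big)\phi_t,\tag{5}$$
performed once $\phi_{t+n}$ is available. On one segment its direction is
$$G(\theta)=\kappa_0^{-1}\phi_0\sum_{k=0}^{n-1}\kappa_k\delta_k(\theta),$$
which depends only on the centered segment. By (1) and $\sum_k\kappa_k=0$,
$$\mathbb E\,G(\theta)=-\mathbf A_{\rm F}(\theta-\theta^*),\qquad \mathbf A_{\rm F}=\kappa_0^{-1}\sum_{k=0}^{n-1}\kappa_k\,\mathrm{Cov}(\phi_0,\phi_k-\gamma\phi_{k+1}).\tag{6}$$

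### 3.2 Regularized Forward Variance Minimization TD Learning: RFVMTD

Near the threshold, $\mathbf A_{\rm F}$ can be nearly singular. We then add a small multiple of the biased backward direction
$$G'(\theta)=(\delta_1(\theta)-\delta_0(\theta))\phi_1.$$
It works as a regularizer because its bias is small in the directions where $\mathbf A_{\rm F}$ degenerates.

Let $G_j,G'_j$ be computed from the $j$th segment. Starting from $\theta_1=0$, RFVMTD is
$$\theta_{j+1}\leftarrow\Pi\Big(\theta_j+\alpha_j\big[G_j(\theta_j)+\tau G_j'(\theta_j)\big]\Big),\tag{7}$$
where $\tau\ge0$ and $\Pi$ projects onto the ball of radius $1/\lambda$.

## 4 Theoretical Analysis

We first compute the key matrix, then prove convergence along a trajectory, and finally determine the minimax error.

**Theorem 1** (Key matrix of FVMTD). *For $e\in\mathbb R^m$, let $Z=pv_0-\sum_{k=0}^{n-1}x_k$. Then*
$$\kappa_0\,e^\top\mathbf A_{\rm F}e=\mathbb EZ^2+(p-p_1)(p-p_2)\|e\|^2+D\big(n\,e^\top\mathbf Ae-p\|e\|^2\big).\tag{8}$$

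*Proof.* Since $p_1p_2=n(1-\gamma^2)$, (3) gives
$$\mathbb E\Big(\sum_{k=0}^{n-1}x_k\Big)^2=-p_1p_2c_0+2\sum_{k=0}^{n-1}\big[(n-k)-\gamma(n-k-1)\big]a_k .$$
Adding $p^2c_0-2p\sum_ka_k$ yields
$$\mathbb EZ^2=(p^2-p_1p_2)c_0+\sum_{k=0}^{n-1}\big[(1-\gamma)(n-1-2k)-D\big]a_k .$$
By (4) and (6), the last sum is $\kappa_0e^\top\mathbf A_{\rm F}e-nDa_0$. Substituting $p^2-p_1p_2=Dp-(p-p_1)(p-p_2)$ gives (8). ∎

**Theorem 2** (Convergence of FVMTD). *Take $p=\max(p_1,p_2)$, so that the weights depend only on $n$ and $\gamma$. Run (5) along one trajectory of a realizable problem, with positive nonincreasing step sizes satisfying $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. If $n\lambda(\mathbf A)>1+\gamma$, then $\mathbf A_{\rm F}$ is positive definite and $\theta_t\to\theta^*$ almost surely.*

*Proof.* Since $\lambda(\mathbf A)>1-\gamma$, we have $n\lambda(\mathbf A)>p$. If $D>0$, (8) is therefore positive for $e\ne0$.

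If $D=0$, it suffices to show that $\mathbb EZ^2>0$. Write $Z=\sum_{j=0}^nq_jv_j$, where $q_n=\gamma$. If $Z=0$ almost surely, then $\sum_jq_jc_{k-j}=0$ for every integer $k$. The sequence $(c_k)$ is absolutely summable by aperiodicity. Its continuous Fourier series is thus annihilated by a nonzero trigonometric polynomial and must vanish. Hence $c_0=0$ and $e=0$.

Finally, (5) has the form $\theta_{t+1}=\theta_t+\alpha_t(b(X_t)-A(X_t)\theta_t)$, where $X_t$ is the finite, irreducible, aperiodic chain of segments. Under our step-size conditions, such a recursion converges almost surely to the root of its stationary mean whenever $\mathbb E A(X)$ is positive definite (Tsitsiklis and Van Roy 1997, Theorem 2). By (6), the root is $\theta^*$. ∎

**Theorem 3** (Minimax error of local centering). *Fix $\gamma\in(0,1)$, $n\ge2$, $B^2\ge2n+8$ and a compact interval $J\subset(1-\gamma,1+\gamma)$. For $\lambda\in J$, put*
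$$\varepsilon=\lambda-\frac{1+\gamma}{n}.$$
*Then, for all $T\ge1$,*
$$R_T(n,\lambda)\asymp\begin{cases}1/(T\varepsilon^2),&\varepsilon\ge T^{-1/3},\\[2pt] T^{-1/3},&|\varepsilon|\le T^{-1/3},\\[2pt] |\varepsilon|,&\varepsilon\le-T^{-1/3},\end{cases}$$
*with constants depending only on $\gamma,n,B,J$. RFVMTD attains the upper bounds. The lower bounds hold already with one feature.*

The proof is in Appendix A. Its main idea is that below the threshold there is a feature with $a_0=a_1=\dots=a_{n-1}$. Changing the coefficient of this feature then shifts all the relevant covariances by a common amount, which centering erases. At the threshold, this feature satisfies $Z=0$. Thus the same square that certifies FVMTD in (8) identifies the hardest problem.

Theorem 3 implies that $R_T(n,\lambda)\to0$ if and only if $n\lambda\ge1+\gamma$. This holds for every $\lambda\in(1-\gamma,1+\gamma)$ if and only if
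$$n\ge\frac{1+\gamma}{1-\gamma}.$$

*Table 1: Shortest segment that guarantees the rate $1/T$ when every linear combination of features has lag-one autocorrelation at most $\rho$, so that $\lambda=1-\gamma\rho$.*

| | $\rho=0$ | $\rho=0.5$ | $\rho=0.9$ | $\rho=0.99$ | every $\rho<1$ |
|---|---|---|---|---|---|
| $\gamma=0.9$ | 2 | 4 | 11 | 18 | 19 |
| $\gamma=0.99$ | 2 | 4 | 19 | 101 | 199 |

### 4.1 On the Fixed-point Solutions

In a realizable problem, the FVMTD solution differs from $V^\pi$ by a constant and has the same greedy policies.

Without realizability, (8) still holds. Suppose $e^\top\mathbf A_{\rm F}e\ge g\|e\|^2$ with $g>0$, and let $\theta_{\rm F}$ be the root of $\mathbb EG$. For every $\theta$,
$$\mathbf A_{\rm F}(\theta_{\rm F}-\theta)=\kappa_0^{-1}\sum_k\kappa_k\,\mathrm{Cov}\big(\phi_0,\mathbb E[\delta_k(\theta)\mid S_k]\big).$$
The Cauchy–Schwarz inequality then gives
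$$\|\theta_{\rm F}-\theta\|\le g^{-1}\Big(1+\sum_{k=1}^{n-1}|w_k|\Big)\sqrt{\mathrm{VBE}(\theta)}.$$

### 4.2 On the Scope of the Lower Bound

The lower bound concerns separately centered, independent segments. A learner given overlapping segments of one trajectory could align them and recover the rewards up to one global constant.

The bound is a worst case over all finite state spaces, and the number of states in the hard problems grows with $T$. The condition $B^2\ge2n+8$ is used only in the lower bound. We have not optimized this condition or the dependence of the constants on $n$ and $\gamma$.

## 5 Conclusion and Future Work

The minimum eigenvalue of the VMTD key matrix was proposed as an indicator of convergence speed. Under local centering it also decides whether learning can be guaranteed at all. The threshold is $n\lambda=1+\gamma$, and a forward baseline with affine weights reaches it. Open directions include (1) the threshold for off-policy segments, (2) the optimal dependence of the error on $n$ and $\gamma$, and (3) nonlinear approximation and empirical evaluation.

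## A Relevant Proofs

Throughout, implicit constants depend only on $\gamma,n,B,J$.

### A.1 Proof of Theorem 3: Upper Bound

Take $p=\max(1+\gamma,n\lambda)$, which exceeds $p_2$, and let $e=\theta-\theta^*$. Inserting $e^\top\mathbf Ae\ge\lambda\|e\|^2$ into (8) gives, for either value of $p$,
$$e^\top\mathbb EG(\theta)\le-\frac{\mathbb EZ^2}{\kappa_0}-g_0\|e\|^2,\qquad g_0=\frac{n(p-p_2)}{\kappa_0}\,\varepsilon.\tag{9}$$
The factor multiplying $\varepsilon$ lies between two positive constants for $\lambda\in J$.

For the backward direction, $\delta_1-\delta_0=(\xi_1-\xi_0)-(x_1-x_0)$ has mean zero. Also $\mathbb E[v_1\xi_1]=0$ and $\mathbb E[v_1(x_1-x_0)]=(1+\gamma)(c_0-c_1)$. Hence
$$e^\top\mathbb EG'(\theta)=-\mathbb E[v_1\xi_0]-(1+\gamma)(c_0-c_1).$$
By (2), $(1+\gamma)(c_0-c_1)\ge L\|e\|^2$, where $L=(1+\gamma)(\lambda-1+\gamma)/\gamma\asymp1$.

The variable $Z-\gamma v_n$ is a function of $S_0,\dots,S_{n-1}$. Stationarity and (1) therefore give
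$$|\mathbb E[v_1\xi_0]|=|\mathbb E[v_n\xi_{n-1}]|=\gamma^{-1}|\mathbb E[Z\xi_{n-1}]|\le\gamma^{-1}\sqrt{\mathbb EZ^2\,\mathbb E\xi_0^2}.$$
Here $\mathbb E\xi_0^2\lesssim1$, because $\|\theta^*\|\le1/\lambda$. Combine these bounds with (9) and maximize over $\sqrt{\mathbb EZ^2}$. For a constant $C$, we obtain
$$e^\top\mathbb E[G(\theta)+\tau G'(\theta)]\le-g\|e\|^2+C\tau^2,\qquad g=g_0+\tau L.\tag{10}$$

Suppose $g>0$ and $\tau\lesssim1$. On the projection ball, $\|G+\tau G'\|\le K$ for a constant $K$. Set $\alpha_j=1/(gj)$ and $E_j=\mathbb E\|\theta_j-\theta^*\|^2$. The ball contains $\theta^*$ and the segments are independent, so (10) gives
$$E_{j+1}\le\Big(1-\frac2j\Big)E_j+\frac{2C\tau^2}{gj}+\frac{K^2}{g^2j^2}.$$
It follows that
$$E_{j+1}\le\frac{2C\tau^2}{g}+\frac{K^2}{g^2j}.\tag{11}$$
The case $j=1$ is immediate, and the inductive step uses $\frac{j-2}{j-1}+\frac1j\le1$.

If $\varepsilon\ge T^{-1/3}$, take $\tau=0$. Then (11) gives $E_{T+1}\lesssim1/(T\varepsilon^2)$.

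Otherwise take $\tau=2|g_0|/L+T^{-1/3}$. Then $g\ge\tau L/2$, and
$$E_{T+1}\lesssim\tau+\frac1{\tau^2T}\lesssim|\varepsilon|+T^{-1/3}.\qquad∎$$

### A.2 Proof of Theorem 3: Lower Bound

We use Le Cam's two-point bound (Tsybakov 2009, Chapter 2). If two problems in $\mathcal M_\lambda$ have parameters $0$ and $\Delta$, and their data laws are within total variation distance $1/2$, then $R_T\ge\Delta^2/16$.

Features are scalar from now on. Write $\lambda_c=(1+\gamma)/n<1$ and
$$Y=(\phi_0,\dots,\phi_n,r_1,\dots,r_n),\qquad O=(\phi_0,\dots,\phi_n,r_2-r_1,\dots,r_n-r_1).$$
Observing $O$ is equivalent to observing the centered segment. The *first block* of $Y$ omits $\phi_n$ and $r_n$. The *last block* omits $\phi_0$ and $r_1$.

#### Step 1: From covariance matrices to finite problems

Let $U\in\mathbb R^{2n+1}$ have density proportional to $(2n+7-\|u\|^2)_+^2$. Then $\|U\|^2/(2n+7)$ has the $\mathrm{Beta}(n+\frac12,3)$ law, so $\mathrm{Cov}(U)=\mathbf I$. By rotation invariance, the law of any linear image of $U$ is determined by its covariance.

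Call a positive definite matrix $\Sigma$ *admissible for $\theta$* if $Y=\Sigma^{1/2}U$ satisfies the following conditions:

1. Its first and last blocks have the same covariance.
2. $\mathrm{Var}(\phi_0)=1$ and $1-\gamma\,\mathrm{Cov}(\phi_0,\phi_1)>\lambda$.
3. The residual $r_n+\gamma\theta\phi_n-\theta\phi_{n-1}$ is uncorrelated with the first block.
4. Both $\mathrm{Var}(r_1)$ and $\theta^2$ are at most $1/(64(2n+8))$.

**Lemma 1.** *There are Markov kernels $Q_h$, $h>0$, independent of $\Sigma$ and $\theta$, with the following property. If $\Sigma$ is admissible for $\theta$, then for all small $h$ there is a problem in $\mathcal M_\lambda$ with $\theta^*=\theta$ whose observation law is within $o(1)$ of $Q_h$ applied to the law of $O$ under $\Sigma$. The distance is total variation and the limit is $h\to0$.*

*Proof.* We construct the chain, make it exactly realizable, and then compare observations.

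*The chain.* We have $|\phi_k|\le\sqrt{2n+7}$ and $|r_k|\le1/8$. Round every coordinate of $Y$ down to the grid $h\mathbb Z$. Use the grid points of $[-\sqrt{2n+7}-h,\sqrt{2n+7}]$ as the feature alphabet and those of $[-\frac14,\frac14]$ as the reward alphabet. Let $\nu_h$ be the mixture of the rounded law, with weight $1-h$, and the uniform law on all words, with weight $h$. By condition 1, the two blocks have the same law under $\nu_h$.

Take blocks as states. Regard the current state as a first block, draw $(\phi_n,r_n)$ from its conditional law under $\nu_h$, pay $r_n$, and move to the resulting last block. Every state can be reached from every state in exactly $n$ steps, so the chain is irreducible and aperiodic. The common block law is stationary.

The feature of a state is its newest feature entry. The features and rewards of $n$ stationary transitions then have law $\nu_h$. Divide the feature by its standard deviation, which tends to $1$ and does not depend on $\Sigma$. For small $h$ this gives $|\phi|\le\sqrt{2n+8}\le B$ and, by condition 2, $\lambda(\mathbf A)\ge\lambda$.

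*Realizability.* Before rounding, the residual in condition 3 is $a^\top U$ and the first block is $MU$, with $Ma=0$. Reflection across $a^\perp$ preserves the law of $U$, fixes the block, and negates the residual. So the residual has conditional mean zero given the block.

Let $\psi(s)=\mathbb E[\delta_0(\theta)\mid S_0=s]$ in the finite chain. Condition 4 gives $|\psi|\le1/2$. Moreover,
$$\mathbb E|\psi(S_0)|=\mathbb E[\operatorname{sign}\psi(S_0)\,\delta_0(\theta)]\to0.$$
Indeed, the uniform component has weight $h$. In the other component, the sign is a function of the unrounded block, while rounding and rescaling change the residual uniformly by $o(1)$.

At state $s$, add $-\frac12\operatorname{sign}\psi(s)$ to the reward with probability $2|\psi(s)|$, using an independent coin that does not affect the next state. Now $|r|\le1$ and $V^\pi=\theta\phi$ exactly. A segment is altered with probability at most $2n\,\mathbb E|\psi(S_0)|=o(1)$.

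*Observations.* Let $\zeta$ be the fractional part of $r_1/h$ before rounding. The rounded reward differences are
$$h\big\lfloor(r_k-r_1)/h+\zeta\big\rfloor .$$
So the rounded and rescaled observation is a fixed function of $(O,\zeta)$.

The density $f$ of $(O,r_1)$ is continuous and compactly supported. The density of $(O,\zeta)$ is the Riemann sum $h\sum_{j\in\mathbb Z}f(o,h(j+\zeta))$, which converges uniformly, on a bounded set, to $\int f(o,t)\,dt$. Thus $(O,\zeta)$ converges in total variation to $O$ paired with an independent uniform variable. Let $Q_h$ draw this uniform variable and apply the fixed function. ∎

For fixed $T$, we may take $h$ so small that each approximation costs at most $1/(8T)$ per segment. A common kernel cannot increase total variation. Consequently:

$(\ast)$ *If $\Sigma_0$ and $\Sigma_1$ are admissible for $0$ and $\Delta$, and the laws of $T$ independent copies of $O$ are within total variation distance $1/4$, then $R_T\ge\Delta^2/16$.*

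#### Step 2: The hard feature

For $\ell>1-\gamma$, define $c_0=1$ and $c_k-\gamma c_{k+1}=\ell$ for $0\le k<n$. Let $\Gamma_\ell=(c_{|j-k|})_{0\le j,k\le n}$.

**Lemma 2.** *If $\min J\le\ell<\lambda_c$, then $\lambda_{\min}(\Gamma_\ell)\gtrsim\lambda_c-\ell$. If $\ell=\lambda_c>1-\gamma$, then $\Gamma_\ell$ is positive semidefinite, with kernel spanned by*
$$q=(\gamma,\gamma-1,\dots,\gamma-1,\gamma).$$

*Proof.* View $\Gamma_\ell$ as a symmetric bilinear form on the symbols $v_0,\dots,v_n$, and pass to the basis $v_0,x_0,\dots,x_{n-1}$. The algebraic identities (3) give $\langle v_0,v_0\rangle=1$ and
$$\langle v_0,x_k\rangle=\ell,\qquad\langle x_k,x_k\rangle=2\ell-(1-\gamma^2),\qquad\langle x_j,x_k\rangle=(1-\gamma)\ell\quad(j\ne k).$$
The vectors $x_k-\ell v_0$ are therefore orthogonal to $v_0$, with Gram matrix
$$(\ell-1+\gamma)\big[(1+\gamma)\mathbf I-\ell\,\mathbf 1\mathbf 1^\top\big].$$
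Its least eigenvalue is $(\ell-1+\gamma)\,n(\lambda_c-\ell)$. This eigenvalue is simple and has eigenvector $\mathbf 1$. The changes of basis and their inverses are uniformly bounded, which proves the first claim. At $\ell=\lambda_c$, the null vector is $(1+\gamma)v_0-\sum_kx_k$, whose coefficients are $q$. ∎

#### Step 3: Two admissible matrices

Choose $\ell\in(1-\gamma,\lambda_c]$ and $\eta\in[0,\frac12]$, and put
$$\Gamma=(1-\eta)\Gamma_\ell+\eta\mathbf I,\qquad\tilde\ell=(1-\eta)\ell.$$
Assume that $\Gamma$ is positive definite and that $\tilde\ell+\eta>\lambda$. Let $(\phi_0,\dots,\phi_n)$ have covariance $\Gamma$, and write $x_k=\phi_k-\gamma\phi_{k+1}$. Then
$$\begin{aligned}\mathrm{Cov}(x_k,\phi_j)&=\tilde\ell+\eta\mathbf 1_{\{j=k\}}&&(j\le k),\\ \mathrm{Cov}(x_j,x_k)&=(1-\gamma)\tilde\ell-\gamma\eta\mathbf 1_{\{|j-k|=1\}}&&(j\ne k).\end{aligned}\tag{12}$$

Let $\Sigma_1$ be the covariance of $Y$ when
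$$r_{k+1}=\Delta x_k+\xi_k.$$
Here the $\xi_k$ have variance $\sigma^2=1/(128(2n+8))$ and are uncorrelated with each other and with the features.

To define $\Sigma_0$, set $b_0=1$ and $b_1=\dots=b_{n-1}=0$. Since $q_n\ne0$, the equations
$$\sum_{j=0}^nq_jb_{k-j}=0,\qquad k=n-1,\dots,0,\tag{13}$$
successively determine $b_{-1},\dots,b_{-n}$. Give $\Sigma_0$ the feature block $\Gamma$ and the entries
$$\begin{aligned}\mathrm{Cov}_0(r_{k+1},\phi_j)&=\mathrm{Cov}_1(r_{k+1},\phi_j)-\Delta\tilde\ell-\Delta\eta\,b_{k-j},\\ \mathrm{Cov}_0(r_{j+1},r_{k+1})&=\mathrm{Cov}_1(r_{j+1},r_{k+1})-\Delta^2(1-\gamma)\tilde\ell+\Delta^2\gamma\eta\mathbf 1_{\{|j-k|=1\}}.\end{aligned}\tag{14}$$

All covariances depend only on time differences, which gives condition 1. Condition 2 holds because $\tilde\ell+\eta>\lambda$. Condition 3 holds for $(\Sigma_1,\Delta)$ by construction. It holds for $(\Sigma_0,0)$ because, by (12), the first line of (14) vanishes for $j\le k$ and the second vanishes for $j\ne k$.

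In both matrices the cross block is $O(\Delta)$ and the reward block is $\sigma^2\mathbf I+O(\Delta^2)$. The Schur complement of $\Gamma$ is therefore $\sigma^2\mathbf I+O(\Delta^2/\lambda_{\min}(\Gamma))$. Since $\lambda_{\min}(\Gamma)\le1$, there is a constant $c_*\in(0,1)$ such that both matrices are positive definite and satisfy condition 4 whenever
$$\Delta^2\le c_*\lambda_{\min}(\Gamma).\tag{15}$$

#### Step 4: Distance between the observations

The linear functionals of $O$ are exactly
$$F=\sum_{j=0}^nu_j\phi_j+\sum_{k=0}^{n-1}z_kr_{k+1}\qquad\text{with }\sum_kz_k=0 .$$
The constant terms of (14) cancel in their variances, leaving
$$\mathrm{Var}_1F-\mathrm{Var}_0F=2\Delta\eta\sum_{k,j}z_ku_jb_{k-j}-2\Delta^2\gamma\eta\sum_{k=0}^{n-2}z_kz_{k+1}.\tag{16}$$
If $\eta=0$, the two observations have the same covariance and hence *the same law*.

Now let $\ell=\lambda_c$ and $\eta>0$. Write $u_\perp$ for the component of $u$ orthogonal to $q$. By (13), replacing $u$ by $u_\perp$ does not change (16). So (16) is $O\big(\Delta\eta(\|u_\perp\|^2+\|z\|^2)\big)$.

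On the other hand,
$$\mathrm{Var}_1F=\mathrm{Var}\Big(\sum_ju_j\phi_j+\Delta\sum_kz_kx_k\Big)+\sigma^2\|z\|^2\gtrsim u^\top\Gamma u+\|z\|^2\gtrsim\|u_\perp\|^2+\|z\|^2,$$
by the triangle inequality and Lemma 2. It follows that
$$|\mathrm{Var}_1F-\mathrm{Var}_0F|\lesssim\Delta\eta\,\mathrm{Var}_1F .$$

Whiten $O$ using its covariance under $\Sigma_1$. The two laws become those of $U'$ and $MU'$, where $U'$ consists of the first $2n$ coordinates of $U$ and $\|M-\mathbf I\|\lesssim\Delta\eta$. The square root of the density of $U'$ is proportional to $(2n+7-\|u\|^2)_+^{5/4}$, which is Lipschitz and compactly supported. The Hellinger distance between the two laws is therefore $O(\Delta\eta)$. Squared Hellinger distance is subadditive over products, so for $T$ independent copies,
$$\mathrm{TV}\lesssim\sqrt T\,\Delta\eta.\tag{17}$$

#### Step 5: Choice of parameters

Below, $c>0$ denotes a sufficiently small constant.

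*(a) Far above the threshold.* Take the symmetric two-state chain with $\phi=\pm1$ and lag-one autocorrelation $(1-\lambda)/\gamma\in(-1,1)$. Its key matrix is $\lambda$. Let the rewards be $\pm1$ with conditional mean $\theta\lambda\phi(s)$, conditionally independent of the next state. Then $V^\pi=\theta\phi$. The Kullback–Leibler divergence between the uncentered data for $\theta=\Delta$ and for $\theta=0$ is at most $nT\lambda^2\Delta^2$. Taking $\Delta^2=c/T$ gives $R_T\gtrsim1/T$.

This proves the lower bound if $\lambda_c\le1-\gamma$ or $\varepsilon>(1-\lambda_c)/4$, since $\varepsilon$ is then bounded below by a positive constant. Assume from now on that neither holds.

*(b) Near the threshold.* With $\varepsilon_+=\max(\varepsilon,0)$, take
$$\ell=\lambda_c,\qquad\eta=\frac14T^{-1/3}+\frac{\varepsilon_+}{1-\lambda_c}\le\frac12,\qquad\Delta^2=\frac{c}{T\eta^2}.$$
Then $\tilde\ell+\eta=\lambda_c+\eta(1-\lambda_c)>\lambda$ and $\lambda_{\min}(\Gamma)=\eta$. Since $T\eta^3\ge1/64$, (15) holds. By (17), the total variation distance is at most $1/4$. Hence $(\ast)$ gives
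$$R_T\gtrsim\frac1{T\,(T^{-1/3}+\varepsilon_+)^2}.$$
This proves the first two cases of the theorem.

*(c) Below the threshold.* If $\varepsilon<0$, take
$$\ell=\lambda_c+\varepsilon/2>\lambda,\qquad\eta=0,\qquad\Delta^2=c|\varepsilon|.$$
Lemma 2 gives (15), and the two laws of $O$ coincide by Step 4. Hence $(\ast)$ gives $R_T\gtrsim|\varepsilon|$ for every $T$, which is the third case. ∎
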